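\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}
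\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\setlist[enumerate]{label=\textup{(\alph*)},topsep=4pt,itemsep=3pt,leftmargin=*}

\title{\textbf{Sharp Generic Query Exponents for Directional Derivatives}\\[5pt]
\large under Smooth Changes of Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic procedures that query directional derivatives of an unknown smooth function $f$ of $n\ge2$ variables and must compute exactly a directional derivative of order $r$ of $f\circ\chi$, where $\chi$ is a known smooth diffeomorphism. For every $\chi$, we determine the order of growth in $r$ of the minimum number of queries at every typical pair of a point and a direction. Typical pairs form a residual set, which has full measure when $\chi$ is analytic. At such a pair, the cost is $1$ if $\chi$ is affine near the point, $r$ if it is projective but not affine near the point, and $\Theta(r^{3-1/\tau})$ otherwise. Here $\tau\in\{1,\ldots,n-1\}$ is a transcendence degree attached to the image of the corresponding line. All the resulting exponents $0,1,2,\frac52,\frac83,\ldots$, up to $3-\frac1{n-1}$, occur. The lower bound holds for adaptive procedures on every input, and a nonadaptive procedure attains it up to a constant factor. Consequently, an analytic diffeomorphism of a connected open set has cost $o(r^{5/2})$ at almost every pair if and only if it is algebraic or sends segments to plane curves. An example shows that the growth formula can fail at pairs that are not typical.
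\end{abstract}

\section{Introduction}\label{sec:intro}

A derivative is often required in one system of coordinates while the function can be differentiated only in another. The chain rule expresses the required number through the available data, but it does not tell us how few of those data are enough. In several variables this is a question about the choice of directions. A line in the new coordinates is a curve in the old ones, and a derivative along that curve must be assembled from derivatives along straight lines.

In one variable, Castro Mar\'in~\cite{castro} proved that the number of derivative queries to $f$ needed to obtain $(f\circ\chi)^{(r)}$ at a point is the number of nonzero Fa\`a di Bruno coefficients, whether or not the queries are adaptive. This number is at most $r$. He also showed that it is uniformly bounded only for affine changes. In several variables, Griewank, Utke, and Walther~\cite{guw} recover all derivatives up to order $r$ from Taylor coefficients along $\binom{n+r-1}{r}$ lines. Fang and Zeng~\cite{fangzeng} use Waring decompositions of monomials to minimize the number of directional derivatives representing one partial derivative, and Pe\~nu\~nuri et al.~\cite{penunuri} evaluate the Fa\`a di Bruno formula along a curve through directional derivatives. The forms appearing in that formula are among those whose complex Waring rank was bounded by Ballico and Bernardi~\cite{bbcurv}. Their bound corresponds to $O(r^3)$ queries. On the other hand, a method that also bounds border rank cannot give a lower bound above $r(r+1)/2$; see Remark~\ref{rem:trivial}. We are not aware of an earlier result locating the cost between these two orders.

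Fix a smooth diffeomorphism $\chi$ between open subsets of $\R^n$, with $n\ge2$. A query selects a node $z$, a direction $u$, and an order $k$, and returns the number $\partial_u^kf(z)$. We denote by $q_\chi(x,v;r)$ the minimum number of queries needed to compute $\partial_v^r(f\circ\chi)(x)$ exactly. The invariant governing this number is obtained from the Taylor series $\gamma(t)$ of the chord $\chi(x+tv)-\chi(x)$. It is the transcendence degree $\tau$ of the field generated by the ratios of the coordinates of $\gamma$, and we call it the \emph{chord dimension}.

Our main result, Theorem~\ref{thm:main}, applies to every smooth $\chi$ and to every \emph{typical} pair $(x,v)$, in the sense of Definition~\ref{def:typical}. These pairs form a residual set, of full measure if $\chi$ is analytic. If $\tau=0$ at a typical pair, then $\chi$ is projective near $x$, and the cost is $1$ or $r$. In every other case,
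\begin{equation}\label{eq:intro}
q_\chi(x,v;r)=\Theta\bigl(r^{\,3-1/\tau}\bigr),\qquad 1\le\tau\le n-1.
\end{equation}
If we count the lines along which $f$ is differentiated, instead of the scalar responses, the minimum is $\Theta(r^{2-1/\tau})$. For instance, at almost every pair the number of queries has order $r^2$ for inversion in a sphere, $r^{5/2}$ for spherical coordinates in $\R^3$, and $r^{3-1/(n-1)}$ for the coordinatewise exponential in $\R^n$.

The affine characterization of~\cite{castro} thus becomes the first level of a hierarchy. On a connected domain, the cost is $o(r)$ at all typical pairs exactly for affine changes, and $o(r^2)$ exactly for projective changes. Among analytic changes, it is $o(r^{5/2})$ exactly for those that are algebraic or send segments to plane curves. The number of queries therefore detects the transcendence of $\chi$, even though $\chi$ is known and all computations with it are free.

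Formula~\eqref{eq:intro} has a geometric explanation. An efficient set of directions must cut out an algebraic curve having contact of order comparable to $r$ with the curve of chord directions. A curve of degree $\delta$ requires about $\delta r$ directions at each of about $r$ derivative orders, and the least possible $\delta$ has order $r^{1-1/\tau}$. We extract the curve by a theorem of Bigatti, Geramita, and Migliore~\cite{bgm}; finding curves in short Waring decompositions is a familiar idea, used for lines in~\cite{bblow}. To determine its degree, we prove a zero estimate for chord directions. That proof adapts the method of Nesterenko~\cite{nesterenko}, in a form with cycles close to that of Binyamini~\cite{binyamini}. Their estimates concern solutions of algebraic differential equations, whereas $\chi$ is an arbitrary smooth map. The role of the differential equation is played here by a derivation of the field of coefficients, which exists at every typical pair.

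Section~\ref{sec:model} fixes the model and expresses the cost as a sum of ranks. Sections~\ref{sec:typical} and~\ref{sec:zero} study typical pairs and establish the zero estimate. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the construction and the matching lower bound, and Section~\ref{sec:char} gives the characterizations and examples.

\section{Query Model}\label{sec:model}

\subsection{Conventions and Basic Results}

For a power series $G\in\C[[t]]$, we write $[t^j]G$ for its coefficient of degree $j$ and $\ord G$ for its order, with $\ord0=\infty$. The space of complex forms of degree $k$ in $y_1,\ldots,y_n$ is denoted by $S_k$.

Varieties are taken over $\C$. A \emph{curve} is reduced and of pure dimension one, but it may be reducible. We write $I(V)$ for the ideal of $V$ and $H_V$ for its Hilbert function. The degree and Hilbert function of an affine variety are those of its projective closure. We shall use the elementary inequalities
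\begin{equation}\label{eq:binom}
\max\Bigl\{\frac{(d+1)^e}{e!},\ 1+\frac{d^e}{e!}\Bigr\}\le\binom{d+e}{e}\le(d+1)^e,
\qquad d\ge0,\ e\ge1,
\end{equation}
and the following four known results.

\begin{lemma}[Bounds for the Hilbert function]\label{lem:hilbert}
If $V$ is reduced and of pure dimension $e$, then, for $d\ge0$,
\[
\binom{d+e}{e}\le H_V(d)\le\deg V\binom{d+e}{e}.
\]
\end{lemma}

The first inequality holds because $e+1$ homogeneous coordinates are algebraically independent on $V$. The second is due to Chardin~\cite{chardin}.

\begin{lemma}[Finite sets]\label{lem:bgm}
Let $X$ be a nonempty finite subset of a complex projective space, and put $h(j)=H_X(j)-H_X(j-1)$ for $j\ge0$, where $H_X(-1)=0$. These numbers are nonnegative, their sum is $|X|$, and the following properties hold.
\begin{enumerate}
\item If $h(j)\le j$, then $h(j+1)\le h(j)$.
\item If $h(j)=0$, then $I(X)$ is generated in degrees at most $j$.
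\item If $0<h(j)=h(j+1)\le j$, then the forms of degree at most $j$ in $I(X)$ define a reduced scheme, which is the union of a curve of degree $h(j)$ and finitely many points.
\end{enumerate}
\end{lemma}

Part (a) is a case of Macaulay's theorem, and (b) is the usual regularity bound for points. Part (c) is due to Bigatti, Geramita, and Migliore~\cite[Theorem~3.6]{bgm}; see also~\cite[Theorem~5.3]{migliore}.

For the next statement, we identify the Chow ring of $\PP^1\times\PP^\tau$ with $\mathbb Z[\alpha,\beta]/(\alpha^2,\beta^{\tau+1})$. If $V$ is an effective cycle in $\C\times\C^\tau$, then $[V]$ denotes the class of its closure. This class has nonnegative coefficients, and we compare classes coefficientwise. We write $\dv_VG$ for the cycle of zeros, with multiplicities, of a polynomial $G$ on an irreducible variety $V$.

\begin{lemma}[B\'ezout inequalities {\cite[Chapters~8 and~12]{fulton}}]\label{lem:bezout}
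\leavevmode
\begin{enumerate}
\item Each component of the intersection of a variety of degree $\Delta$ with hypersurfaces of degrees $d_1,\ldots,d_s$ has degree at most $\Delta d_1\cdots d_s$.
\item If $V\subseteq\C\times\C^\tau$ is irreducible and $G\notin I(V)$ has bidegree at most $(j,d)$, then
\[
[\dv_VG]\le(j\alpha+d\beta)[V].
\]
\end{enumerate}
\end{lemma}

We write $\len$ for length and $\mult(\fn,O)$ for the Samuel multiplicity of the ideal generated by $\fn$ in a local ring $O$. The multiplicity of a field is one.

\begin{lemma}[Multiplicities {\cite[Theorems~14.7, 14.9, 14.14, and~17.11]{matsumura}}]\label{lem:mult}
Let $O$ be the local ring of an irreducible variety at a point, and let $\fn$ be primary to its maximal ideal.
\begin{enumerate}
\item If $O$ is regular, then $\mult(\fn,O)\ge\len(O/\fn)$.
\item If $0\ne G\in\fn$, then
\[
\mult(\fn,O)\le\sum_{\fq}\len(O_\fq/GO_\fq)\,\mult(\fn,O/\fq),
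\]
where $\fq$ ranges over the minimal primes of $GO$.
\end{enumerate}
\end{lemma}

\subsection{Queries and Procedures}

Throughout the paper, $n\ge2$, the sets $\Omega,\Omega'\subseteq\R^n$ are open, and $\chi:\Omega\to\Omega'$ is a $C^\infty$ diffeomorphism. A \emph{pair} is an element $(x,v)$ of $\Omega\times(\R^n\setminus\{0\})$.

\begin{definition}[Queries, exact procedures, and costs]\label{def:model}
A \emph{query} is a triple $(z,u,k)$ with $z\in\Omega'$, $u\in\R^n\setminus\{0\}$, and $k\ge0$ an integer. Its \emph{response} on $f\in C^\infty(\Omega')$ is
\[
\partial_u^kf(z)=\frac{d^k}{dt^k}f(z+tu)\Big|_{t=0}.
\]
A \emph{procedure} is a rule, possibly partial, that assigns to a finite history of responses either a new query or a real output. The rule does not depend on $f$, and it need not be continuous or computable.

Fix a pair $(x,v)$ and an integer $r\ge1$. A procedure is \emph{exact} if, for every $f\in C^\infty(\Omega')$, it stops with output $\partial_v^r(f\circ\chi)(x)$. We denote by $q_\chi(x,v;r)$ the least worst-case number of queries of an exact procedure. We denote by $\nu_\chi(x,v;r)$ the least worst-case number of distinct lines $z+\R u$ occurring in the queries of an exact procedure.
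\end{definition}

\subsection{The Cost as a Sum of Ranks}

For a pair $(x,v)$, we put
\[
a_j=\partial_v^j\chi(x)\in\R^n\quad(j\ge0),
\qquad
\gamma(t)=\sum_{j\ge1}\frac{a_j}{j!}\,t^j\in\R[[t]]^n.
\]
The series need not converge. Since $\chi$ is a diffeomorphism, $a_1\ne0$. For $1\le k\le r$, consider the linear functional
\[
\Lambda_{r,k}:S_k\longrightarrow\C,\qquad \Lambda_{r,k}(P)=[t^r]P(\gamma(t)).
\]
If $P_k(u)=\partial_u^kf(a_0)/k!$ is the Taylor form of degree $k$ of $f$ at $a_0$, composition of Taylor series gives
\begin{equation}\label{eq:chain}
\partial_v^r(f\circ\chi)(x)=r!\sum_{k=1}^r\Lambda_{r,k}(P_k).
\end{equation}

We say that a finite set $X\subset\R^n\setminus\{0\}$ \emph{supports} $\Lambda_{r,k}$ if $\Lambda_{r,k}(P)=0$ for every $P\in S_k$ vanishing on $X$. Equivalently, $\Lambda_{r,k}$ is a real linear combination of evaluations at points of $X$. Let $\rho_{r,k}$ be the least cardinality of such a set. It is the real Waring rank of the form $\xi\mapsto[t^r](\xi\cdot\gamma(t))^k$.

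The next proposition carries the perturbation argument of~\cite{castro} over to several variables.

\begin{proposition}[Exact cost]\label{prop:cost}
For every exact procedure, every input $f$, and $1\le k\le r$, the directions of the queries of order $k$ made at $a_0$ support $\Lambda_{r,k}$. Moreover,
\[
q_\chi(x,v;r)=\sum_{k=1}^r\rho_{r,k},
\qquad
\nu_\chi(x,v;r)\ge\max_{1\le k\le r}\rho_{r,k}\ge1.
\]
\end{proposition}

\begin{proof}
\proofstep{1. Necessity.}
Let $X$ be the set of directions in question, and suppose that it does not support $\Lambda_{r,k}$. Then there is a real form $P\in S_k$ vanishing on $X$ with $\Lambda_{r,k}(P)\ne0$. Let $K$ exceed $r$ and all the orders queried on $f$. By Hermite interpolation, there is a real polynomial $F$ that agrees to order $K$ with $P(\,\cdot-a_0)$ at $a_0$ and vanishes to order $K$ at every other queried node.

All the queries made on $f$ have response zero on $F$. By induction on the history, the procedure makes the same queries and produces the same output on $f+F$ as on $f$. By~\eqref{eq:chain}, however, the two correct outputs differ by $r!\,\Lambda_{r,k}(P)\ne0$. This contradiction proves the first assertion.

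\proofstep{2. Counting.}
Removing one of two proportional vectors from $X$ does not change the forms that vanish on it. Hence at least $\rho_{r,k}$ distinct lines are queried at order $k$, which gives both lower bounds. Also, $\rho_{r,r}=1$, since $\Lambda_{r,r}$ is evaluation at $a_1$. Conversely, we may query $(a_0,u,k)$ for each $k$ and each $u$ in a smallest set supporting $\Lambda_{r,k}$, and then apply~\eqref{eq:chain}.
\end{proof}

\begin{remark}[Elementary bounds]\label{rem:trivial}
Let $u(t)$ be the truncation of $\gamma(t)/t$ at degree $r-k$. Then $\Lambda_{r,k}(P)=[t^{r-k}]P(u(t))$, and $P(u(t))$ has degree at most $k(r-k)$. Interpolation in $t$ gives $\rho_{r,k}\le k(r-k)+1$, so that
\begin{equation}\label{eq:cubic}
q_\chi(x,v;r)\le\frac{r^3+5r}{6}
\end{equation}
at every pair and in every dimension. This is essentially the rational-curve argument of~\cite{bbcurv}. The same coefficient is also a limit of divided differences on $r-k+1$ nodes. The border ranks of the functionals $\Lambda_{r,k}$ therefore add up to at most $r(r+1)/2$.
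\end{remark}

\section{Typical Pairs and Chord Dimension}\label{sec:typical}

\subsection{Definitions}

We number the coordinates of $\Omega'$ so that $\ord\gamma_1=1$.

\begin{definition}[Chord dimension]\label{def:chord}
Let $W\subseteq\C^n$ be the variety defined by all polynomials $P$ with $P(\gamma)=0$, and let $Y\subseteq\PP^{n-1}$ be the variety defined by all forms with this property. We put
\[
\tau=\tau_\chi(x,v)=\dim Y,\qquad\Delta=\deg W,
\]
and call $\tau$ the \emph{chord dimension} of $\chi$ at $(x,v)$.
\end{definition}

Both varieties are irreducible and defined over $\R$, and $0\in W$. The number $\tau$ is the transcendence degree of $\C(\gamma_2/\gamma_1,\ldots,\gamma_n/\gamma_1)$ over $\C$. Equivalently, $\tau+1$ is the largest number of coordinates of $\gamma$ that satisfy no nontrivial homogeneous relation.

\begin{definition}[Typical pair]\label{def:typical}
Let $Q$ be a polynomial with rational coefficients in finitely many coordinates of $a_1,a_2,\ldots$. Substituting $a_j=\partial_v^j\chi(x)$ gives a smooth function $Q_\chi(x,v)$. A pair is \emph{typical} if each function $Q_\chi$ that vanishes at that pair also vanishes in a neighborhood of it.
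\end{definition}

The pairs that are not typical form the union of the boundaries of the countably many closed sets $\{Q_\chi=0\}$. Typical pairs are therefore residual, and in particular dense. If $\chi$ is real analytic, each of these boundaries has measure zero, and almost every pair is typical.

\subsection{A Derivation Associated with a Typical Pair}

By a derivation of a ring we mean an additive map satisfying the Leibniz rule. It need not vanish on constants.

\begin{lemma}[Moving the base point]\label{lem:derivation}
If $(x,v)$ is typical, there is a derivation $\DD$ of $\C[[t]]$ such that
\[
\DD\C\subseteq\C,\qquad
\DD\gamma_i=\gamma_i'(0)\quad(1\le i\le n),
\]
and $\ord\DD G=\ord G-1$ whenever $0<\ord G<\infty$.
\end{lemma}

\begin{proof}
The numbers $Q_\chi(x,v)$ form a subring of $\R$. Consider the assignment
\[
\delta:\ Q_\chi(x,v)\longmapsto\frac{d}{ds}Q_\chi(x+sv,v)\Big|_{s=0}.
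\]
It is well defined: if two polynomials give the same number, then, the pair being typical, they give the same function near $(x,v)$. Thus $\delta$ is a derivation of that subring, and $\delta a_j=a_{j+1}$ coordinatewise for $j\ge1$. In characteristic zero, a derivation extends to the field of fractions and to every extension field. We extend $\delta$ to $\C$, let it act on the coefficients of power series, and define
\[
\DD=\frac{d}{dt}-\delta.
\]
Then
\[
\DD\gamma=\sum_{j\ge0}\frac{a_{j+1}}{j!}t^j-\sum_{j\ge1}\frac{a_{j+1}}{j!}t^j=a_1.
\]
Finally, $d/dt$ lowers a positive finite order by exactly one, whereas $\delta$ does not lower orders.
\end{proof}

Part (b) of the next lemma is an instance of the invariance of singular loci under derivations~\cite{seidenberg}. We include its short proof.

\begin{lemma}[Geometry at a typical pair]\label{lem:geometry}
Let $(x,v)$ be typical.
\begin{enumerate}
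\item If $\deg P\le d$ and $P(\gamma)\ne0$, then $\ord P(\gamma)<H_W(d)$.
\item The variety $W$ is smooth at the origin.
\item Either $\dim W=\tau$, or $W$ is a linear subspace of dimension $\tau+1$.
\item If $\tau\ge1$, then $a_1$ and $a_2$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
\proofstep{1. Proof of (a).}
The series $P(\gamma)$ with $\deg P\le d$ form a space of dimension $H_W(d)$, which is stable under $\DD$. If it contains an element of finite order $M$, it contains elements of all the orders $0,\ldots,M$. These are linearly independent.

\proofstep{2. Proof of (b).}
We may assume that $W\ne\C^n$. Define a derivation $\DD$ of $\C[y]$ by the same action on constants and by $\DD y_i=\gamma_i'(0)$. Then $(\DD P)(\gamma)=\DD(P(\gamma))$, so $\DD$ preserves $I(W)$. It also commutes with each $\partial/\partial y_i$, because the commutator is a derivation vanishing on constants and variables.

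Consequently, $\DD$ preserves the complex span of the Jacobian minors of size $n-\dim W$ formed from elements of $I(W)$. Since $W$ has smooth points, one such minor $G$ satisfies $G(\gamma)\ne0$. Applying $\DD$ exactly $\ord G(\gamma)$ times, we obtain an element of the span that does not vanish at the origin. Some minor is then nonzero there, and the Jacobian criterion applies.

\proofstep{3. Proof of (c).}
The field $\C(\gamma)$ is generated by $\gamma_1$ over the field of ratios. Hence $\dim W$ equals $\tau$ or $\tau+1$. In the second case, $W$ coincides with the affine cone over $Y$, which is irreducible of dimension $\tau+1$ and contains $W$. A cone that is smooth at its vertex is a linear subspace.

\proofstep{4. Proof of (d).}
If $\tau\ge1$, the span of $1,\gamma_1,\ldots,\gamma_n$ has dimension at least three. It therefore contains an element of finite order at least two and, being stable under $\DD$, an element of order exactly two. This element is $\ell(\gamma)$ for a linear form $\ell$, and $\ell(a_1)=0\ne\ell(a_2)$.
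\end{proof}

\subsection{An Affine Model of the Chords}\label{subsec:model}

Let $(x,v)$ be typical, with $\tau\ge1$. According to Lemma~\ref{lem:geometry}(c), we define a vector $\zeta$ of real power series, a variety $W_0$, and a real affine map $\iota$ as follows.

\emph{Case I: $\dim W=\tau$.} We take $\zeta=\gamma$ and $W_0=W$, and let $\iota$ be the identity of $\C^n$.

\emph{Case II: $W$ is linear of dimension $\tau+1$.} We renumber $y_2,\ldots,y_n$ so that $y_1,\ldots,y_{\tau+1}$ are coordinates on $W$, and take
\[
\zeta=(\gamma_2/\gamma_1,\ldots,\gamma_{\tau+1}/\gamma_1),\qquad W_0=\C^\tau.
\]
We let $\iota:\C^\tau\to W\cap\{y_1=1\}$ be the affine map for which $\gamma=\gamma_1\,\iota(\zeta)$.

In both cases, $I(W_0)$ is the ideal of polynomials vanishing on $\zeta$. The variety $W_0$ is defined over $\R$, has dimension $\tau$ and degree $\Delta$, and is smooth at $\zeta(0)$. Moreover, $\zeta'(0)\ne0$; in Case II, this follows from Lemma~\ref{lem:geometry}(d). For $P\in S_d$, we have
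\begin{equation}\label{eq:compare}
\ord(P\circ\iota)(\zeta)\le\ord P(\gamma)\le d+\ord(P\circ\iota)(\zeta).
\end{equation}

\section{A Zero Estimate for Chord Directions}\label{sec:zero}

A count of parameters produces polynomials of degree $d$ that vanish along $\zeta$ to order about $d^\tau$ without vanishing identically. We now show that, at a typical pair, this order can be exceeded by at most a constant factor. In Case II, Lemma~\ref{lem:geometry}(a) gives only the exponent $\tau+1$, which would not suffice to determine the cost.

\begin{theorem}[Zero estimate]\label{thm:zero}
Let $(x,v)$ be typical, with $\tau\ge1$. There is a constant $A\ge1$, depending only on $\tau$ and $\Delta$, such that
\[
\ord P(\zeta)\le A\,d^{\tau}
\]
for every polynomial $P$ of degree at most $d$ with $P(\zeta)\ne0$.
\end{theorem}

\begin{proof}
We may assume that $d\ge1$. In Case I, Lemmas~\ref{lem:geometry}(a) and~\ref{lem:hilbert} give the result with $A=2^\tau\Delta$. For the rest of the proof, we are in Case II.

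\proofstep{1. A polynomial ring with a derivation.}
Put $\lambda=\gamma_1$. The series $\lambda,\zeta_1,\ldots,\zeta_\tau$ are algebraically independent. We regard
\[
R=\C[\lambda,\zeta]\subset\C[[t]]
\]
as the coordinate ring of $\C\times\C^\tau$, and measure bidegrees in $\lambda$ and $\zeta$. This ring contains $\C[\gamma]$. Its elements of positive order form the maximal ideal $\fm$ of the point $o=(0,\zeta(0))$.

The derivation $\theta=\lambda\DD$ satisfies
\[
\theta\C\subseteq\lambda\C,\qquad
\theta\lambda=\gamma_1'(0)\lambda,\qquad
\theta\zeta_i=\gamma_{i+1}'(0)-\gamma_1'(0)\zeta_i.
\]
Therefore $\theta$ preserves $R$, does not increase the degree in $\zeta$, and increases the degree in $\lambda$ by at most one. Since $\ord\lambda=1$, we also have
\begin{equation}\label{eq:thetaorder}
\ord\theta G\ge\ord G\qquad(G\in R).
\end{equation}

\proofstep{2. Absence of stable primes.}
We claim that a nonzero prime $\fq\subseteq\fm$ with $\lambda\notin\fq$ is never stable under $\theta$. Multiplying a nonzero element of $\fq$ by a power of $\lambda$, we see that $\fq\cap\C[\gamma]\ne0$. Let $G$ be an element of least order in this intersection. Its order is positive and finite. If $\theta G=\lambda\DD G$ belonged to $\fq$, then $\DD G\in\C[\gamma]$ would belong to $\fq$ and would have smaller order. This proves the claim.

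\proofstep{3. Leaving a prime after boundedly many derivatives.}
Define
\[
j_0=0,\qquad j_{i+1}=j_i+\tau\,\tau!\,(j_i+1),\qquad J=j_\tau.
\]
Let $\fp\subset\fm$ be a prime with $\lambda\notin\fp$ and $\fp\cap\C[\zeta]\ne0$. Let $E$ be a nonzero element of $\fp\cap\C[\zeta]$ of least degree $L$; note that $L\ge1$. In this step and the next, we prove that
\begin{equation}\label{eq:leave}
\theta^jE\notin\fp\quad\text{for some }j\le J.
\end{equation}

Suppose otherwise, and put $I_j=(E,\theta E,\ldots,\theta^jE)$. Since $\fp\ne\fm$, the heights of the $\tau+1$ ideals $I_{j_i}R_\fp$, $0\le i\le\tau$, form a nondecreasing sequence in $\{1,\ldots,\tau\}$. Two consecutive heights have the same value $c$. Write the corresponding indices as $j$ and $j+T$, so that
\[
T=\tau\,\tau!\,(j+1).
\]
Choose a prime $\fq\subseteq\fp$ of height $c$ containing $I_{j+T}$. It is minimal over $I_j$.

By the Leibniz rule, the sets
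\[
\fa_l=\{G\in R_\fq:\theta^iG\in\fq R_\fq\ \text{for }0\le i<l\},\qquad l\ge0,
\]
form a decreasing chain of ideals, and $I_j\subseteq\fa_{T+1}$. By Step 2, there is $g\in\fq$ with $\theta g\notin\fq$. Since $\theta^l(g^l)\equiv l!\,(\theta g)^l$ modulo $g$, we have $g^l\in\fa_l\setminus\fa_{l+1}$. Hence
\[
\len(R_\fq/I_jR_\fq)\ge T+1.
\]

Let $V$ be the variety of $\fq$. Take $c$ general complex linear combinations $G_1,\ldots,G_c$ of $E,\ldots,\theta^jE$. They have bidegree at most $(j,L)$ and form a system of parameters, hence a regular sequence, in the regular local ring $R_\fq$. Intersect their divisors successively, keeping at each stage the components that contain $V$. At the end, $V$ has coefficient $\len(R_\fq/(G_1,\ldots,G_c))\ge T+1$. Lemma~\ref{lem:bezout}(b) gives
\begin{equation}\label{eq:class}
(T+1)[V]\le(j\alpha+L\beta)^c=L^c\beta^c+cjL^{c-1}\alpha\beta^{c-1}.
\end{equation}

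\proofstep{4. Contradiction with the minimality of $L$.}
Let $V'\subseteq\C^\tau$ be the closure of the projection of $V$, and let $e$ be its codimension. If $\dim V'=\dim V$, then $e=c-1$ and $\deg V'$ is at most the coefficient of $\alpha\beta^{c-1}$ in $[V]$. Otherwise, $V=\C\times V'$, so $e=c$ and $\deg V'$ is the coefficient of $\beta^c$. In both cases,~\eqref{eq:class} yields
\[
\deg V'\le\frac{\tau(j+1)L^e}{T+1}<\frac{L^e}{\tau!}.
\]
By Lemma~\ref{lem:hilbert} and~\eqref{eq:binom},
\[
H_{V'}(L-1)\le L^{\tau-e}\deg V'<\frac{L^\tau}{\tau!}\le\binom{L-1+\tau}{\tau}.
\]
Thus a nonzero element of $\C[\zeta]$ of degree less than $L$ vanishes on $V'$. It belongs to $\fq\subseteq\fp$, contrary to the choice of $E$. This proves~\eqref{eq:leave}.

\proofstep{5. Cutting without loss of multiplicity.}
We identify $P$ with $P(\zeta)\in R$, and may assume that $M=\ord P\ge1$. Put
\[
O=R_\fm\subset\C[[t]],\qquad \fn=\{G\in O:\ord G\ge M\}.
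\]
Since $\ord\lambda=1$, we have $O/\fn\cong\C[t]/(t^M)$. In particular, for $G,G_0\in O$,
\begin{equation}\label{eq:divide}
\ord G\ge\ord G_0\quad\Longrightarrow\quad G\in G_0O+\fn.
\end{equation}
For an irreducible variety $V\subseteq\C\times\C^\tau$ with ideal $\fp$, define $\mu(V)=\mult(\fn,O/\fp O)$ if $o\in V$, and $\mu(V)=0$ otherwise. Extend $\mu$ additively to cycles.

Suppose that $o\in V$, $\dim V>0$, and $P\in\fp$. We claim that there is $G\in R\setminus\fp$, of bidegree at most $(J,d)$, that belongs to $\fp O+\fn$. If $\lambda\in\fp$, some $G=\zeta_i-\zeta_i(0)$ lies outside $\fp$, and we apply~\eqref{eq:divide} with $G_0=\lambda$. If $\lambda\notin\fp$, we take $G=\theta^jE$ as in~\eqref{eq:leave}. Here $L\le d$ because $P\in\fp$, and, by~\eqref{eq:thetaorder}, we may apply~\eqref{eq:divide} with $G_0=E$. This proves the claim. By Lemmas~\ref{lem:mult}(b) and~\ref{lem:bezout}(b),
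\begin{equation}\label{eq:cut}
\mu(\dv_VG)\ge\mu(V),\qquad[\dv_VG]\le(J\alpha+d\beta)[V].
\end{equation}

\proofstep{6. Descent to a point.}
We start with the divisor of $P$ in $\C\times\C^\tau$. Its class is at most $d\beta$. Since $P\in\fn$, Lemma~\ref{lem:mult} shows that $\mu$ is at least $\mult(\fn,O)\ge M$ on this divisor.

Discard the components that miss $o$, and replace each remaining component $V$ by the cycle $\dv_VG$ of Step 5. The polynomial $P$ still vanishes on all the new components. After $\tau$ such operations,~\eqref{eq:cut} gives an effective zero-cycle on which $\mu\ge M$ and whose class is at most
\[
d\beta\,(J\alpha+d\beta)^\tau=\tau Jd^\tau\,\alpha\beta^\tau.
\]
On a zero-cycle, $\mu$ is the coefficient of $o$. Therefore $M\le\tau Jd^\tau$, and we may take $A=\tau J$.
\end{proof}

\section{Construction of the Queries}\label{sec:upper}

In this section, $(x,v)$ is typical and $\tau\ge1$. The constants $B$, $C_1$, and $C_2$ depend only on $\tau$ and $\Delta$.

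\subsection{Real Osculating Curves of Small Degree}

\begin{lemma}[Prescribed orders]\label{lem:orders}
For each integer $N\ge0$, there is a real polynomial $P$ of degree at most $BN^{1/\tau}$ with $\ord P(\zeta)=N$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(2^\tau\tau!\,A)$. We first show that, for $N\ge1$, some real polynomial of degree at most $N^{1/\tau}$ has order between $\varepsilon N$ and $N$ along $\zeta$.

If $N<A$, we take a polynomial of degree one and order one, which exists because $\zeta'(0)\ne0$. If $N\ge A$, let $d=\lfloor(N/A)^{1/\tau}\rfloor$, so that $d\ge\frac12(N/A)^{1/\tau}$. The real polynomials of degree at most $d$ give a space of series of dimension $H_{W_0}(d)\ge1+d^\tau/\tau!$. This space contains a nonzero series of order at least $d^\tau/\tau!\ge\varepsilon N$. By Theorem~\ref{thm:zero}, its order is at most $Ad^\tau\le N$.

We subtract the order obtained from $N$ and repeat the construction until the remainder is zero. The product of the chosen polynomials has order $N$ and degree at most
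\[
N^{1/\tau}\sum_{i\ge0}(1-\varepsilon)^{i/\tau}.
\]
For $N=0$, we take $P=1$.
\end{proof}

\begin{proposition}[Osculating curve]\label{prop:curve}
For each integer $m\ge2$, there is an irreducible curve $\Gamma\subseteq W_0$ of degree at most $C_1m^{1-1/\tau}$, with infinitely many real points, such that
\[
\ord P(\zeta)\ge m\qquad\text{for every }P\in I(\Gamma).
\]
\end{proposition}

\begin{proof}
\proofstep{1. Generators of small degree.}
Let $\fa$ be the ideal of real polynomials with $\ord P(\zeta)\ge m$, and put $D=\lceil Bm^{1/\tau}\rceil$. By Lemma~\ref{lem:orders}, the quotient by $\fa$ is $\R[t]/(t^m)$, and every class has a representative of degree at most $D$.

Let $\fa'$ be generated by the elements of $\fa$ of degree at most $D+1$. Modulo $\fa'$, every polynomial of degree $D+1$ is congruent to one of degree at most $D$. By induction on the degree, the same holds for every polynomial. For an element of $\fa$, the resulting representative lies in $\fa$ and hence in $\fa'$. Thus $\fa=\fa'$.

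\proofstep{2. Choice of the curve.}
Since $m\ge2$, the scheme defined by $\fa$ has a one-dimensional tangent space at $\zeta(0)$, contained in the tangent space of $W_0$. By Step 1, we can therefore choose $G_1,\ldots,G_{\tau-1}\in\fa$, of degrees at most $D+1$, whose differentials are independent on the tangent space of $W_0$ at $\zeta(0)$.

The variety $W_0$ is smooth at that point. Hence the scheme defined by $I(W_0)+(G_1,\ldots,G_{\tau-1})$ is smooth and of dimension one there. Let $\Gamma$ be its unique component through $\zeta(0)$. By Lemma~\ref{lem:bezout}(a),
\[
\deg\Gamma\le\Delta(D+1)^{\tau-1}\le C_1m^{1-1/\tau}.
\]

\proofstep{3. Real points and contact.}
The equations and the point $\zeta(0)$ are real. By the implicit function theorem, $\Gamma$ contains a real arc. Finally, if $P\in I(\Gamma)$, there is a polynomial $U$ with $U(\zeta(0))\ne0$ such that $UP\in I(W_0)+(G_1,\ldots,G_{\tau-1})$. Substituting $\zeta$ gives $\ord P(\zeta)\ge m$.
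\end{proof}

\subsection{A Nonadaptive Procedure}

\begin{proposition}[Upper bound]\label{prop:upper}
For each $r\ge1$, there is a set $X$ of at most $C_2r^{2-1/\tau}$ real directions that supports $\Lambda_{s,k}$ for all $1\le k\le s\le r$. Consequently, the queries $(a_0,u,k)$, with $u\in X$ and $1\le k\le r$, determine $\partial_v^s(f\circ\chi)(x)$ for all $1\le s\le r$.
\end{proposition}

\begin{proof}
Take the curve $\Gamma$ of Proposition~\ref{prop:curve} for $m=r+1$. Its real points are Zariski dense. We may therefore choose a set $X_0$ of $H_\Gamma(r)$ real points of $\Gamma$ such that every polynomial of degree at most $r$ vanishing on $X_0$ vanishes on $\Gamma$. By Lemma~\ref{lem:hilbert},
\[
|X_0|\le(r+1)\deg\Gamma\le C_2r^{2-1/\tau}.
\]
Let $X=\iota(X_0)\setminus\{0\}$. If $P\in S_k$, with $1\le k\le r$, vanishes on $X$, then $P\circ\iota$ vanishes on $X_0$ and hence on $\Gamma$. By~\eqref{eq:compare}, $\ord P(\gamma)>r$, so $\Lambda_{s,k}(P)=0$ for $s\le r$. The last assertion follows from~\eqref{eq:chain}.
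\end{proof}

\section{Necessity of the Queries and the Exact Exponent}\label{sec:lower}

\subsection{From Directions to Curves}

In this subsection the pair need not be typical. We assume only that $a_1$ and $a_2$ are linearly independent. There are then linear forms $\ell_1,\ell_2$ with
\[
\ord\ell_1(\gamma)=1,\qquad\ord\ell_2(\gamma)=2.
\]
For $m\ge2$, the homogeneous coordinates $\gamma(t)/t$ define a morphism $\Spec\C[t]/(t^m)\to\PP^{n-1}$. It is a closed embedding, because $\ell_2(\gamma)/\ell_1(\gamma)$ has order one. Its image $Z_m$ is a nonreduced scheme supported at one point, and
\begin{equation}\label{eq:Z}
P\in S_j\text{ vanishes on }Z_m\quad\Longleftrightarrow\quad\ord P(\gamma)\ge j+m.
\end{equation}

\begin{proposition}[Lower bound in terms of curves]\label{prop:lower}
Let $r\ge16$, and let $\kappa$ be an integer with $1\le\kappa\le r/8$. If every curve containing $Z_{\lceil r/8\rceil}$ has degree at least $\kappa$, then
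\[
\nu_\chi(x,v;r)\ge\frac{\kappa r}{4},\qquad q_\chi(x,v;r)\ge\frac{\kappa r^2}{64}.
\]
\end{proposition}

\begin{proof}
Fix an integer $m$ with $r/8\le m\le r/4$, and put
\[
k=r-m+1,\qquad s=k-m+1.
\]
Then $m\ge2$ and $s\ge r/2$. Let $X$ support $\Lambda_{r,k}$; we regard it as a subset of $\PP^{n-1}$.

\proofstep{1. Forms vanishing on $X$.}
We show that a form $P$ of degree $j\le s$ vanishing on $X$ also vanishes on $Z_m$. Otherwise, by~\eqref{eq:Z}, $\ord P(\gamma)=j+i$ with $0\le i\le m-1$. The form
\[
P^*=P\,\ell_2^{\,m-1-i}\,\ell_1^{\,s-j+i}
\]
has degree $s+m-1=k$ and vanishes on $X$. However, $\ord P^*(\gamma)=s+2m-2=r$, so $\Lambda_{r,k}(P^*)\ne0$. This is a contradiction. Taking $P=1$, we also see that $X$ is nonempty.

\proofstep{2. Growth of the Hilbert function.}
Let $h$ be as in Lemma~\ref{lem:bgm}. We claim that
\begin{equation}\label{eq:hbig}
h(j)\ge\kappa\qquad(\kappa\le j\le s-\kappa).
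\end{equation}
Suppose that $h(j)<\kappa$ for such an index $j$. By Lemma~\ref{lem:bgm}(a), the $\kappa+1$ numbers $h(j),\ldots,h(j+\kappa)$ are nonincreasing, and they lie in $\{0,\ldots,\kappa-1\}$. Hence $h(i)=h(i+1)<\kappa$ for some $i$ with $\kappa\le i\le s$.

Consider the scheme defined by the forms of degree at most $i$ in $I(X)$. It contains $Z_m$, by Step 1. By Lemma~\ref{lem:bgm}(b) and (c), it is reduced and consists of finitely many points together with, if $h(i)>0$, a curve of degree $h(i)$. Since $Z_m$ is nonreduced and supported at one point, this curve must be present and must contain $Z_m$. But $Z_m\supseteq Z_{\lceil r/8\rceil}$ and $h(i)<\kappa$, contrary to the hypothesis. This proves~\eqref{eq:hbig}.

\proofstep{3. Summation.}
From~\eqref{eq:hbig}, we obtain
\[
|X|\ge\kappa(s-2\kappa+1)\ge\frac{\kappa r}{4}.
\]
Thus $\rho_{r,k}\ge\kappa r/4$. There are at least $\lfloor r/8\rfloor\ge r/16$ admissible values of $m$, and they give distinct values of $k$. Proposition~\ref{prop:cost} completes the proof.
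\end{proof}

\begin{lemma}[Degree of an osculating curve]\label{lem:degree}
Let $d\ge0$ and $m\ge2$. Suppose that $\ord P(\gamma)<d+m$ for every $P\in S_d$ with $P(\gamma)\ne0$. Then every curve $\Gamma$ containing $Z_m$ satisfies
\[
\deg\Gamma\ge\frac{(d+1)^{\tau-1}}{\tau!}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:Z} and the hypothesis, each form of degree $d$ vanishing on $\Gamma$ vanishes on $Y$. Lemma~\ref{lem:hilbert} and~\eqref{eq:binom} give
\[
(d+1)\deg\Gamma\ge H_\Gamma(d)\ge H_Y(d)\ge\frac{(d+1)^\tau}{\tau!}.\qedhere
\]
\end{proof}

\subsection{The Cost at a Typical Pair}

We call a map \emph{projective} if its components are quotients of affine functions with a common denominator.

\begin{theorem}[Query exponents]\label{thm:main}
Let $\chi$ be a $C^\infty$ diffeomorphism between open subsets of $\R^n$, with $n\ge2$. Let $(x,v)$ be a typical pair, and put $\tau=\tau_\chi(x,v)$.
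\begin{enumerate}
\item We have $\tau=0$ if and only if $\chi$ is projective near $x$. In that case, for every $r\ge1$,
\[
q_\chi(x,v;r)=
\begin{cases}
1,&\text{if $\chi$ is affine near $x$},\\
r,&\text{otherwise}.
\end{cases}
\]
\item If $\tau\ge1$, there is a constant $C$, depending only on $\tau$ and $\Delta$, such that, for every $r\ge1$,
\[
\boxed{\,C^{-1}r^{\,3-1/\tau}\le q_\chi(x,v;r)\le C\,r^{\,3-1/\tau}\,}
\]
and
\[
C^{-1}r^{\,2-1/\tau}\le\nu_\chi(x,v;r)\le C\,r^{\,2-1/\tau}.
\]
The lower bounds hold for every exact procedure on every input. Both upper bounds are attained by one nonadaptive procedure, whose responses determine $\partial_v^s(f\circ\chi)(x)$ for all $1\le s\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
\proofstep{1. Projective changes.}
If $\chi$ is projective near $x$, then, for some $\sigma\in\R$,
\[
\gamma(t)=\frac{t}{1-\sigma t}\,a_1,
\qquad
\Lambda_{r,k}(P)=\binom{r-1}{k-1}\sigma^{r-k}P(a_1).
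\]
Thus $\tau=0$. By Proposition~\ref{prop:cost}, the cost is $1$ if $\sigma=0$ and $r$ if $\sigma\ne0$. An affine change has $\sigma=0$. Conversely, if $\sigma=0$, then $a_2=0$. Since the pair is typical, $a_2$ vanishes at all nearby pairs, and $\chi$ is affine near $x$.

\proofstep{2. The case $\tau=0$.}
If $\tau=0$, then $a_1\wedge a_2=0$ at $(x,v)$, and hence at all nearby pairs. This relation is polynomial in the direction, so it holds in every direction on a ball centered at $x$. Therefore $\chi$ sends each segment of that ball into a line. By the local fundamental theorem of projective geometry, a diffeomorphism of a ball in $\R^n$, $n\ge2$, with this property is projective; see~\cite{shiffman}. Together with Step 1, this proves (a).

\proofstep{3. The case $\tau\ge1$.}
The upper bounds are given by Proposition~\ref{prop:upper}. For the lower bounds, $a_1$ and $a_2$ are independent by Lemma~\ref{lem:geometry}(d). Let $r\ge16$ and $m=\lceil r/8\rceil$, and let $d\ge0$ be the largest integer with $Ad^\tau<m$. By Theorem~\ref{thm:zero} and~\eqref{eq:compare}, the hypothesis of Lemma~\ref{lem:degree} holds. Since $(d+1)^\tau\ge r/(8A)$, every curve containing $Z_m$ has degree at least
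\[
\kappa=\Bigl\lceil\frac1{\tau!}\Bigl(\frac{r}{8A}\Bigr)^{1-1/\tau}\Bigr\rceil.
\]
Beyond a threshold depending only on $\tau$ and $A$, we have $\kappa\le r/8$, and Proposition~\ref{prop:lower} gives both lower bounds. Smaller values of $r$ are covered by increasing $C$, because both costs are at least one. All these are bounds on the numbers $\rho_{r,k}$, so they hold on every input by Proposition~\ref{prop:cost}.
\end{proof}

\subsection{A Dichotomy at Pairs That Need Not Be Typical}

\begin{proposition}[Quadratic or superquadratic cost]\label{prop:dichotomy}
Let $(x,v)$ be any pair at which $a_1$ and $a_2$ are linearly independent, so that $\tau\ge1$. If $\tau=1$, then $q_\chi(x,v;r)=\Theta(r^2)$. If $\tau\ge2$, then $q_\chi(x,v;r)/r^2\to\infty$.
\end{proposition}

\begin{proof}
Suppose that $\tau=1$. Proposition~\ref{prop:lower}, with $\kappa=1$, gives the lower bound. The series $\gamma$ embeds the real function field of the curve $Y$ in $\R((t))$, and so determines a real point of its normalization. Hence $Y$ has infinitely many real points. Since $\Lambda_{r,k}$ vanishes on the forms of degree $k$ in $I(Y)$, it is supported by $H_Y(k)\le(k+1)\deg Y$ such points. Summation over $k$ gives the upper bound.

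Suppose that $\tau\ge2$, and fix $d$. The nonzero series $P(\gamma)$, $P\in S_d$, have only finitely many orders. Lemma~\ref{lem:degree} therefore applies for all large $m$, and Proposition~\ref{prop:lower} gives
\[
\liminf_{r\to\infty}\frac{q_\chi(x,v;r)}{r^2}\ge\frac{(d+1)^{\tau-1}}{64\,\tau!}.
\]
Since $d$ is arbitrary, the conclusion follows.
\end{proof}

\section{Changes of Low Cost and Examples}\label{sec:char}

\subsection{Affine, Projective, and Algebraic Changes}

\begin{corollary}[Affine and projective characterizations]\label{cor:projective}
Let $\Omega$ be connected. Then $\chi$ is affine if and only if $q_\chi(x,v;r)=o(r)$ at every typical pair. It is projective if and only if $q_\chi(x,v;r)=o(r^2)$ at every typical pair.
\end{corollary}

\begin{proof}
Affine and projective changes have the stated costs by Theorem~\ref{thm:main}(a). Conversely, by the same theorem, a cost $o(r)$ at a typical pair forces $a_2=0$, and a cost $o(r^2)$ forces $a_1\wedge a_2=0$. Typical pairs are dense, so the corresponding identity holds at every pair. In the first case $\chi$ is locally affine. In the second it is locally projective, as in Step 2 of the proof of Theorem~\ref{thm:main}. The local expressions agree because $\Omega$ is connected.
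\end{proof}

We call a real-analytic map on a connected open set \emph{algebraic} if its components are algebraic over $\R(x_1,\ldots,x_n)$.

\begin{theorem}[Algebraic characterization]\label{thm:algebraic}
Let $\Omega$ be connected and let $\chi$ be real analytic. Then $\tau_\chi(x,v)$ takes the same value $\tau(\chi)$ at all typical pairs, and this value is its maximum over all pairs. Moreover, the following statements are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $q_\chi(x,v;r)=o(r^{5/2})$ at some typical pair.
\item $q_\chi(x,v;r)=O(r^2)$ at every typical pair.
\item The map $\chi$ is algebraic, or it sends every segment in $\Omega$ into a plane.
\end{enumerate}
\end{theorem}

\begin{proof}
\proofstep{1. Transfer of relations.}
A finite set of monomials in $\gamma_1,\ldots,\gamma_n$ is linearly dependent exactly when all maximal minors of its matrix of Taylor coefficients vanish. These minors are functions of the form $Q_\chi$. By the identity theorem, a set of monomials that is dependent at one typical pair is dependent at every pair.

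Since $\tau+1$ is the largest number of coordinates without a homogeneous relation, $\tau_\chi$ attains its maximum at each typical pair. By Theorem~\ref{thm:main}, each of (i) and (ii) is now equivalent to $\tau(\chi)\le1$.

\proofstep{2. Statement (iii) implies $\tau(\chi)\le1$.}
If $\gamma$ lies in a plane, then $Y$ lies in a line. If $\chi$ is algebraic, choose a typical pair such that the leading coefficients of the equations of $\chi_1,\ldots,\chi_n$ do not vanish at $x$. Each $\gamma_i$ is then algebraic over $\R(t)$, so $\tau\le\dim W\le1$.

\proofstep{3. The two alternatives.}
Suppose that $\tau(\chi)\le1$, and fix a typical pair. By Lemma~\ref{lem:geometry}(c), $W$ is a plane or a curve. If it is a plane, any three coordinates of $\gamma$ are linearly dependent. By Step 1, this holds at every pair, and by analyticity $\chi$ sends every segment into a plane.

Assume from now on that $W$ is a curve. For $i\ne j$, some fixed finite set of monomials in $\gamma_i,\gamma_j$ is then dependent at every pair. Fix $x^0\in\Omega$ and consider the pairs $(x^0,v)$ with $v=(1,w_2,\ldots,w_n)$. The Taylor coefficients of these monomials are polynomials in $w=(w_2,\ldots,w_n)$, and all their maximal minors vanish. Hence the monomials are dependent over $\R(w)$. Clearing denominators, we obtain a nonzero polynomial $P_{ij}$ with
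\[
P_{ij}(w,\gamma_i,\gamma_j)=0
\]
identically in $w$ and $t$.

\proofstep{4. Algebraicity.}
Substitute $x=x^0+tv$, so that
\[
w_l=\frac{x_l-x_l^0}{x_1-x_1^0},\qquad 2\le l\le n.
\]
In the field of quotients of analytic functions on $\Omega$, any two components of $\chi$ are algebraically dependent over $\R(w)$. Thus $\R(w,\chi)$ has transcendence degree at most $n$ over $\R$. The $n$ components of $\chi$ are algebraically independent, since $\Omega'$ is open. Therefore every $w_l$ is algebraic over $\R(\chi)$.

Repeat the argument after replacing $x_2^0$ by $x_2^0+\eta$, with $\eta\ne0$ small. The two functions $w_2$ differ by $\eta/(x_1-x_1^0)$. Hence $x_1$, and then every $x_l$, is algebraic over $\R(\chi)$. It follows that $\R(x,\chi)$ has transcendence degree $n$, so $\chi$ is algebraic.
\end{proof}

\subsection{Examples}

\begin{example}[All exponents occur]\label{ex:all}
Let $1\le\tau\le n-1$, and let $\omega_1,\ldots,\omega_\tau$ be real numbers that are linearly independent over $\mathbb Q$. Consider the diffeomorphism of $\R^n$
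\[
\chi(x)=\bigl(x_1,\ x_2+e^{\omega_1x_1},\ldots,\ x_{\tau+1}+e^{\omega_\tau x_1},\ x_{\tau+2},\ldots,x_n\bigr).
\]
If $v_1\ne0$, the ratios $\gamma_i/\gamma_1$ generate the same field as the $\tau$ series $(e^{\omega_iv_1t}-1)/t$. These are algebraically independent, since $t$ and the exponentials are. Thus $\tau(\chi)=\tau$. Including affine and projective changes, the exponents that occur at typical pairs in dimension $n$ are exactly
\[
0,\qquad1,\qquad\text{and}\qquad3-\frac1\tau\quad(1\le\tau\le n-1).
\]
\end{example}

\begin{example}[Classical changes of coordinates]\label{ex:classical}
The following costs hold at almost every pair.

The inversion $\chi(x)=x/|x|^2$ of $\R^n\setminus\{0\}$ is algebraic and not projective. Its cost is $\Theta(r^2)$ in every dimension $n\ge2$.

For $\chi(x)=(e^{x_1},\ldots,e^{x_n})$, we have $\gamma_i=e^{x_i}(e^{v_it}-1)$. If the $v_i$ are linearly independent over $\mathbb Q$, then $W=\C^n$. Hence $\tau(\chi)=n-1$, and the cost is $\Theta(r^{3-1/(n-1)})$. In one variable, the exponential costs exactly $r$ queries~\cite{castro}.

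Finally, consider spherical coordinates $(\varrho,\vartheta,\varphi)$ on a connected open set where they define a diffeomorphism. Along a general line, $\varrho$, $e^{\mathrm i\vartheta}$, and $e^{\mathrm i\varphi}$ are algebraically independent, and they are algebraic over the Cartesian coordinates. Thus $W=\C^3$, and the cost is $\Theta(r^{5/2})$.
\end{example}

\begin{example}[An exceptional pair]\label{ex:liouville}
Let $N_i=2^{i!}$, let $g(t)=\sum_{i\ge1}t^{N_i}/N_i!$, and let $g_i$ be the sum of its first $i$ terms. Consider the analytic diffeomorphism of $\R^3$
\[
\chi(x)=\bigl(x_1,\ x_2+x_1^2,\ x_3+x_1g(x_1)\bigr)
\]
at $x=0$ and $v=(1,0,0)$. Here $\gamma(t)/t=(1,t,g(t))$.

Suppose that a curve of degree less than $N_{i+1}/N_i$ contains $Z_{2N_{i+1}}$. Its equation $P(y_2,y_3)$ in the chart $y_1=1$ is squarefree and satisfies $\ord P(t,g(t))\ge2N_{i+1}$. The polynomial $P(t,g_i(t))$ has order at least $N_{i+1}$ and degree less than $N_{i+1}$, so it is zero. Thus $P=(y_3-g_i(y_2))P_1$, with $\ord P_1(t,g(t))\ge N_{i+1}$. The same argument shows that $y_3-g_i(y_2)$ divides $P_1$, which is impossible.

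We may therefore apply Proposition~\ref{prop:lower} with $r=16N_{i+1}$ and $\kappa=N_{i+1}/N_i$. Together with~\eqref{eq:cubic}, this gives
\[
\limsup_{r\to\infty}\frac{\log q_\chi(x,v;r)}{\log r}=3.
\]
At typical pairs in $\R^3$, the exponent is at most $5/2$. Hence the restriction to typical pairs in Theorem~\ref{thm:main} cannot simply be omitted, even for analytic changes.
\end{example}

\subsection{Scope of the Results}

The costs concern exact computation from directional derivatives along straight lines. They do not count arithmetic operations, including those needed to find the directions, and they say nothing about numerical stability. An oracle returning an arbitrary mixed derivative $\partial_{u_1}\cdots\partial_{u_k}f(z)$ at unit cost defines a different model, to which our lower bounds are not claimed to apply. For $\tau\ge1$, we determine the cost up to a constant factor, and we do not determine a leading constant.

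\section{Conclusions}

At every typical pair, the cost of a directional derivative under a smooth change of several variables is $1$, $r$, or of order $r^{3-1/\tau}$, where $\tau$ is the chord dimension. Adaptivity does not reduce it. One zero estimate yields both sides of the result: it provides real osculating curves of degree $O(r^{1-1/\tau})$ on which to place the directions, and it excludes curves of substantially smaller degree.

The gaps between the exponents separate classical families of maps. On connected domains, and at typical pairs, sublinear cost identifies the affine changes and subquadratic cost identifies the projective changes. Among analytic changes, cost $o(r^{5/2})$ identifies those that are algebraic or send segments to plane curves.

\end{document}
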